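# A Near-Tight Quadratic Trade-off Between Rounds and Observations in Active Learning of Gaussian Processes with Unknown Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

When the covariance of a Gaussian process (GP) is known, a maximum-entropy design can be fixed in advance. When it is unknown, the Bayes-optimal policy replans after every observation. This paper determines the worst-case value of that feedback, up to polylogarithmic factors.

Consider any prior over a finite set $\Lambda$ of nondegenerate GPs on a finite domain, and any sequential policy with $N$ observations. We construct a policy with $r$ rounds and $\Gamma N^2/r$ observations that reproduces the joint law of the parameters and the selected design to within $\epsilon$. Here $\Gamma$ is polynomial in $\log N$, $\log|\Lambda|$ and $1/\epsilon$, and $\Gamma\le r\le N$. The bound does not depend on the size of the domain, its dimension, or the noise level. For two GPs, one fixed design with $O_\epsilon(N^2)$ locations discriminates as well as every such policy, up to $\epsilon$.

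We prove matching lower bounds for squared exponential covariances with unknown length-scales, constant signal-to-noise ratio, polynomially many features and exponentially many candidate locations. In these models, every policy with budget $N$ and at most $cN/\log^3N$ rounds loses $\Omega(N)$ in the entropy criterion, although the parameters contain only $O(\log N)$ bits.

## 1. Introduction

In many sensing tasks, waiting for a result costs more than taking a sample. Soil cores go to a laboratory together, sensors are installed in campaigns, and simulations run in parallel. A planner must therefore decide how many observations to take and how often to stop and look at them.

For a *Gaussian process* (GP) with known covariance, there is no need to stop. The entropy and variance criteria depend only on the sampled locations (Shewry & Wynn, 1987), and adaptation does not help in linear problems under a Gaussian prior (Wasilkowski & Woźniakowski, 1984). Unknown covariance parameters change this. Krause & Guestrin (2007) bounded the value of a sequential policy by that of an oracle design plus the entropy of the parameters, and proposed exploring before exploiting. Hoang et al. (2014) argued for optimizing the two jointly. They approximated the Bayes-optimal policy, which may use each measurement to choose the next location. Neither work answers the following question:

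*How much feedback does the Bayes-optimal policy need, and how many extra observations can replace it?*

Existing results on batching do not settle this. Polylogarithmically many rounds suffice to approximate adaptive monotone submodular objectives (Esfandiari et al., 2021). But information about a covariance lacks diminishing returns, since a measurement may say nothing until a correlated one is taken. For submodular cover with $s$ possible realizations, $r$ rounds cost a factor of about $s^{1/r}$ (Ghuge et al., 2021), whereas even one GP has a continuum of realizations. Batch methods for GP optimization (Desautels et al., 2012; Li & Scarlett, 2022) assume a known kernel.

The closest technical work concerns testing independent against correlated Gaussian variables (Castro et al., 2014; Aaronson & Ambainis, 2015). Aaronson and Ambainis prove an adaptive lower bound that deteriorates with the logarithm of the number of variables. They also show by example that adaptation can save a polynomial factor when that number is unrestricted.

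This paper gives a worst-case answer for arbitrary finite families of GPs. To match $N$ sequential observations, **the product of rounds and observations must be about $N^2$, and this suffices**.

- For two GPs, a fixed design of quadratic size matches every sequential test (Theorem 1). For general distributions, such as pointers along a tree, the gap is exponential. A quadratic bound is known in the unrelated setting of dense graph testing (Goldreich & Trevisan, 2003).
- For any finite prior, every sequential policy can be simulated with $r$ rounds and $N^2/r$ observations, up to polylogarithmic factors, once $r$ is at least polylogarithmic (Theorem 2). The simulation preserves the entropy of the design, decisions about the parameters, and bounded prediction losses, up to small errors.
- The exponents cannot be improved, even for squared exponential covariances (Theorem 3). The hard models are high-dimensional and have exponentially many locations.

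The construction combines two existing ideas. One is splitting a Gaussian into independent copies by adding noise, as in data fission (Leiner et al., 2025). The other is speculative rejection sampling (Leviathan et al., 2023; Anari et al., 2025).

## 2. Modeling with GPs of Unknown Parameters

Let $\mathcal X$ be a finite set of locations and $\Lambda$ a finite set of parameters. The true parameter $\lambda$ is drawn from a prior $b$ with entropy $H\le\log|\Lambda|$. Given $\lambda$, the field of measurements $Z=(Z_x)_{x\in\mathcal X}$ has law $\mathcal N(\mu_\lambda,K_\lambda)$. The matrix $K_\lambda$ includes any noise and is positive definite. Conditioning on observations gives a model of the same type on the remaining locations.

The upper bounds need no further structure. The lower bounds use the squared exponential covariance on feature vectors $s_x$:
$$K_\lambda(x,x')=\sigma_s^2\exp\Big(-\frac12\sum_i\frac{([s_x]_i-[s_{x'}]_i)^2}{(\ell_i^\lambda)^2}\Big)+\sigma_n^2\,\mathbb 1\{x=x'\}.$$

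The *$\lambda$-coordinates* of the field are $g=K_\lambda^{-1/2}(Z-\mu_\lambda)$. Observing $x$ reveals $\langle v_x,g\rangle$, where $v_x$ is column $x$ of $K_\lambda^{1/2}$. Let $\Pi_S$ be the orthogonal projection onto the span of $\{v_x\}_{x\in S}$.

The *$\lambda$-frame* of an ordered list $A$ of locations is the matrix $E$ whose columns $e_1,e_2,\dots$ result from applying Gram–Schmidt to their vectors $v_x$. The entries of $E^\top g$ are the *$\lambda$-innovations*. If $\lambda$ is true, they are independent standard normals even when $A$ is chosen adaptively. Given the observations, $g$ then has law $\mathcal N(\Pi_Ag,I-\Pi_A)$.

Throughout, $c$ and $C$ denote positive absolute constants, TV is total variation distance, and KL is Kullback–Leibler divergence.

## 3. Simulating Sequential Policies in Few Rounds

### 3.1. Problem Formulation

A policy $\pi$ with budget $N$ observes at most $N$ distinct locations. Each is chosen from the earlier measurements and an independent random seed. The *record* $T$ lists these locations and their measurements, $A$ is the set of locations, and $P_\lambda^\pi$ is the law of $T$ under $\lambda$. A policy uses *$r$ rounds* if it observes $r$ batches, each determined by the seed and the earlier batches. A fixed design $S$ is a one-round policy.

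The likelihood ratio between two parameters is a ratio of Gaussian densities at $Z_A$. Hence TV and KL are the same whether computed on $(A,Z_A)$, on $T$, or on $T$ together with the seed. In particular, they are averages over the seed.

Let $h_\lambda(A)=\frac12\log\det(2\pi eK_\lambda[A])$. The value of a policy taking $N$ observations is the joint entropy of its measurements, averaged over the seed (Hoang et al., 2014). By the chain rule,
$$V^\pi=\mathbb E\,h_\lambda(A)+I(\lambda;T),\qquad 0\le I(\lambda;T)\le H.\tag{1}$$
The Bayes-optimal value is $V^*=\sup_\pi V^\pi$.

To measure what a policy learns about the parameters, define its *separation*
$$\operatorname{sep}(\pi)=\mathbb E\,\mathrm{TV}(P_\lambda^\pi,P_\beta^\pi),$$
where $\lambda$ and $\beta$ are independent draws from $b$. Pinsker's inequality and the triangle inequality give
$$I(\lambda;T)\ge\operatorname{sep}(\pi)^2/2.\tag{2}$$

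### 3.2. Probing Policy

The idea is to run many simulations of $\pi$, each weakly influenced by the real field. Because the influence is weak, a long stretch of each simulation can be guessed before the real measurements arrive. Because there are many simulations, the weak influences add up.

Fix $\pi$, a number of rounds $r'\le N$, and $0<p\le p_0$, where $p_0$ is a sufficiently small absolute constant. If $|\mathcal X|\le N$, the probing policy simply observes everything. Otherwise, pad $\pi$ to exactly $N$ observations and put
$$\ell=\log(N/p),\quad\varphi=p/\ell,\quad\nu=\lceil20\ell\rceil,\quad q=\lceil N/r'\rceil,\quad k=16q\nu^2.$$
Since $\varphi\ge(p/N)^2$, we have $kNe^{-\nu}\le\varphi^6$.

**Definition 1 (Rollout).** *For $\alpha\in\Lambda$, an $\alpha$-rollout with drivers $w_1,\dots,w_N$ runs $\pi$, with a fresh seed, on simulated measurements. Its $t$-th measurement is the predictive mean plus $w_t$ predictive standard deviations. Both are computed under $\alpha$ from its earlier simulated measurements.*

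With independent standard normal drivers, the simulated record has law $P_\alpha^\pi$ and the drivers are its $\alpha$-innovations.

Take $k$ rollouts and cut each into at most $r'$ blocks of at most $q$ steps. Execute the first block of every rollout, then the second block of every rollout, and so on.

To link the rollouts to the field, fix a reference $\gamma\in\Lambda$, signs $\chi_i=\pm1$, and $\theta\le(2k)^{-1/2}$. Work in $\gamma$-coordinates. Imagine independent standard Gaussian vectors $g^0,\dots,g^k$, and set
$$g=\theta\sum_{i=1}^k\chi_ig^i+\sqrt{1-k\theta^2}\,g^0,\qquad w_t^i=\langle e_t^i,g^i\rangle,\tag{3}$$
where $e_1^i,e_2^i,\dots$ is the $\gamma$-frame of rollout $i$. Then $g$ is standard Gaussian, and all the drivers $w_t^i$ are independent standard normals.

Given the drivers of the completed steps, $g\sim\mathcal N(\hat g,\Sigma)$, where
$$\hat g=\theta\sum\chi_iw_t^ie_t^i,\qquad\Sigma=I-\theta^2\sum e_t^i(e_t^i)^\top\succeq I/2,$$
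and the sums run over those steps. The next driver $w_t^i$ has conditional covariance $\theta\chi_ie_t^i$ with $g$. Given $g$ as well, its law is therefore $\mathcal N(a,v)$, with
$$a=\theta\chi_i(e_t^i)^\top\Sigma^{-1}(g-\hat g),\qquad v=1-\theta^2(e_t^i)^\top\Sigma^{-1}e_t^i\in[1-1/k,1].\tag{4}$$
The vector $\Sigma^{-1}e_t^i$ lies in the span of the locations visited so far, including the current one. So (4) can be computed from real measurements at those locations.

**Definition 2 (Steered Policy).** *Independently draw $\alpha,\gamma\sim b$, uniform signs $\chi_i$, and $\theta$ uniformly from $\{2^{-j}(2k)^{-1/2}:0\le j\le\nu\}$. Run $k$ $\alpha$-rollouts in the order above. At each step, observe the real field at the requested location. Then draw the driver from (4), with $a$ clipped to $[-\sqrt{2\nu/k},\sqrt{2\nu/k}]$.*

This policy is still sequential. Its *batch version* executes one block of every rollout in each round:

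1. For each rollout, draw $3\nu$ candidate blocks of independent standard normal drivers.
2. Observe, in one batch, all locations visited by all candidates.
3. Process the rollouts in order. Let $f$ be the density of the steered policy's next block relative to the standard normal law, given the field and all blocks accepted so far. Test the candidates in turn, accepting each with probability $\min(1,f/3)$. Keep the first one accepted, or the first candidate if none is accepted.

The observations in step 2 suffice to evaluate $f$ at every candidate.

The *probing policy* tosses a fair coin. On heads, it runs the batch version. On tails, it draws $\alpha\sim b$ and observes the locations of $k$ independent $\alpha$-rollouts with standard normal drivers. It uses at most $r'$ rounds and $3\nu kN\le C\ell^3N^2/r'$ observations.

### 3.3. Theoretical Analysis

The first step explains why the overhead is only a factor of $N$. Let $S+\pi$ denote the policy that observes $S$ and also runs $\pi$, without letting $S$ affect the choices of $\pi$.

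**Lemma 1.** *Fix $\lambda,\beta$, and write $\mathrm{KL}^\pi=\mathrm{KL}(P_\lambda^\pi\|P_\beta^\pi)$. For every set $S$ and every policy $\pi$ with budget $N$,*
$$\mathrm{KL}^{S+\pi}-\mathrm{KL}^S\le(N+2)\max_{|A|\le N}\big(\mathrm{KL}^{S\cup A}-\mathrm{KL}^S\big).$$

The proof is in Appendix A.1. Adding sets greedily gives the first main result, proved in Appendix A.2.

**Theorem 1.** *For every $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. For any two nondegenerate GPs $\lambda,\beta$ on a finite domain and any $N$, some fixed design $S$ with $|S|\le C_\epsilon N^2$ satisfies*
$$\mathrm{TV}(P_\lambda^S,P_\beta^S)\ge\mathrm{TV}(P_\lambda^\pi,P_\beta^\pi)-\epsilon$$
*for all policies $\pi$ with budget $N$.*

Applying Theorem 1 to every pair would cost a factor $|\Lambda|^2$ and would gain nothing from extra rounds. The probing policy removes both limitations, as the next two lemmas show.

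**Lemma 2.** *For every fixed field, the accepted blocks of the batch version are within total variation $2\varphi^6$ of the blocks of the steered policy.*

**Lemma 3.** *If $\operatorname{sep}(\pi)\ge p$, then the probing policy has separation at least $\varphi^{16}$.*

They are proved in Appendices A.3 and A.4. Thus probing gains information whenever $\pi$ can. Only $H$ nats are available, so repeated probing soon leaves $\pi$ with almost nothing to learn. At that point, a simulation of $\pi$ is as good as running it. This gives the second main result.

**Theorem 2.** *Let $0<\epsilon\le1/2$ and $\Gamma=(1+H)^2(\log(3N)/\epsilon)^C$. Take any model of Section 2, any policy $\pi$ with budget $N$, and any integer $r$ with $\Gamma\le r\le N$. There is a policy with at most $r$ rounds and $\Gamma N^2/r$ observations that outputs a simulated record $\widehat T$, observes all of its locations $\widehat A$, and has the following properties.*

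*(a) The laws of $(\lambda,\widehat T)$ and $(\lambda,T)$ are within $\epsilon$ in total variation.*

*(b) Suppose that $\pi$ takes $N$ observations, and that every $K_\lambda$ has eigenvalues at least $\sigma_n^2$ and diagonal entries at most $\sigma_o^2$. Then*
$$\mathbb E\,h_\lambda(\widehat A)\ge V^\pi-H-\epsilon N\log(\sigma_o/\sigma_n).$$

*(c) Let a test location $x$ be drawn independently from a distribution specified in advance. Let the loss be a nondecreasing function of the absolute prediction error, with values in $[0,1]$. The policy predicts the real $Z_x$ with expected loss at most $\epsilon$ above that of any predictor based on $T$.*

The proof is in Appendix A.5.

*Remark 1.* By (a), the expected loss of any decision about $\lambda$ based on $T$ is preserved up to $\epsilon$, for losses in $[0,1]$. For discriminating two GPs at fixed $\epsilon$, Theorem 1 covers $r<\Gamma$. So $N^2\operatorname{polylog}(N)/r$ observations suffice there for every $1\le r\le N$.

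*Remark 2.* The construction treats $\pi$ as a black box, so it applies to the $\epsilon$-BAL policy of Hoang et al. (2014). It needs $\operatorname{poly}(N,|\Lambda|,1/\epsilon)$ calls to $\pi$, kernel evaluations, random draws and real arithmetic operations. The exponent in $\Gamma$ is large and has not been optimized.

## 4. Lower Bounds and Discussion

One might expect about $\log|\Lambda|$ rounds to suffice at little extra cost, since only that much can be learned about the parameters. The next result refutes this.

**Theorem 3.** *For all large $N$, there are zero-mean squared exponential models with the properties below. Each has $\sigma_s^2=e$, $\sigma_n^2=1$, $\operatorname{poly}(N)$ features, $e^{O(N)}$ locations, and a uniform prior on a set $\Lambda$ of length-scale vectors. Consider policies with $r$ rounds and at most $L$ observations.*

*(a) In the first model, $|\Lambda|\le2N^3$. If $rL\le cN^2/\log^3N$, then any set $\widehat A$ of $N$ locations output by the policy satisfies*
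$$\mathbb E\,h_\lambda(\widehat A)+H\le V^*-N/16.$$
*In particular, $V^\pi\le V^*-N/16$ for every policy taking $N$ observations in at most $cN/\log^3N$ rounds.*

*(b) In the second model, $|\Lambda|=2$, and a sequential policy with budget $N$ identifies $\lambda$ with error probability at most $0.01$. Every policy with $rL\le cN^2/\log N$ errs with probability at least $0.45$. So does every policy with $r=1$ and $L\le cN^2$.*

The proof is in Appendix A.6. Hence Theorem 1 is tight up to a constant, and Theorem 2 is tight up to polylogarithmic factors.

*Remark.* The sequential policy in these models walks down a binary tree, following the sign of each measurement. The walk reveals essentially nothing about $\lambda$. It leads to locations where many weak correlations have the same sign, and only there do the parameters become visible. So feedback can be essential during long periods in which the belief hardly moves.

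## 5. Conclusion

For finite families of GPs, $N$ sequential observations are worth about $N^2/r$ observations in $r$ rounds, in the worst case and for $r$ at least polylogarithmic. Exploration can be separated from exploitation at this price. At equal budget, a nearly linear number of rounds can be necessary to approach the Bayes-optimal entropy.

The lower bounds do not rule out smaller overheads on small or low-dimensional domains. The upper bounds allow any location to be sampled, so they do not cover a probe confined to a path.

## A. Proofs of Main Results

These proofs use the notation and results of Appendix B, which does not depend on them.

### A.1. Proof of Lemma 1

Use $\lambda$-coordinates and fix an ordered list $A$. For each $x\in A\setminus S$, take the KL divergence between the two predictive laws of $Z_x$, given the measurements on $S$ and on the earlier members of $A$. Predictive means are affine in $g$, and predictive variances do not depend on $g$. So the sum of these divergences has the form
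$$f_A(g)=c_A+\sum_t(m_t+\langle a_t,g\rangle)^2,\qquad c_A\ge0.$$
By the chain rule,
$$\mathrm{KL}^{S\cup A}-\mathrm{KL}^S=c_A+\sum_t(m_t^2+|a_t|^2).$$
Likewise, $\mathrm{KL}^{S+\pi}-\mathrm{KL}^S=\mathbb E_\lambda f_A(g)$, where $A$ is now the list chosen by $\pi$.

Given the record $T$ of $\pi$ alone, $g\sim\mathcal N(u,I-\Pi_A)$ with $u=\Pi_Ag$. By Cauchy–Schwarz,
$$\mathbb E[(m_t+\langle a_t,g\rangle)^2\mid T]\le(m_t+\langle a_t,u\rangle)^2+|a_t|^2\le(2+|u|^2)(m_t^2+|a_t|^2).$$
Sum over $t$ and use $\mathbb E|u|^2\le N$. □

### A.2. Proof of Theorem 1

Write $\mathrm{TV}^S=\mathrm{TV}(P_\lambda^S,P_\beta^S)$. If $\mathrm{TV}^S<1-\epsilon$, then the sum in (9) is at most $\log(1/\epsilon)$. Every $\psi_j$ then lies in a compact subinterval of $(0,\infty)$ that depends only on $\epsilon$. On that interval, the KL term $\frac12[(1+m_j^2)/\psi_j-1+\log\psi_j]$ is at most a constant multiple of the corresponding term of (9). Hence $\mathrm{KL}^S\le C_\epsilon'$.

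Start with $S=\emptyset$. While $\mathrm{TV}^S<1-\epsilon$ and some set of at most $N$ locations raises $\mathrm{KL}^S$ by more than $\epsilon^2/(N+2)$, add that set. There are at most $1+(N+2)C_\epsilon'/\epsilon^2$ additions.

If the process ends with $\mathrm{TV}^S\ge1-\epsilon$, the claim holds. Otherwise, Lemma 1 bounds the expected conditional KL divergence of $\pi$, given $Z_S$, by $\epsilon^2$. Pinsker's inequality then gives $\mathrm{TV}^\pi\le\mathrm{TV}^{S+\pi}\le\mathrm{TV}^S+\epsilon$. □

### A.3. Proof of Lemma 2

Fix the field and the accepted past. Under the steered law, the drivers of the next block are $a_t+\sqrt{v_t}\,\xi_t$, with independent standard normal $\xi_t$. Since $a_t^2\le2\nu/k$ and $1-1/k\le v_t\le1$,
$$\log f=\sum_t\Big[\frac{a_t^2}2+a_t\sqrt{v_t}\,\xi_t+\frac{(v_t-1)\xi_t^2}2-\frac{\log v_t}2\Big]\le\frac12+\sum_ta_t\sqrt{v_t}\,\xi_t.$$
The last sum is a martingale with conditionally Gaussian increments. Its total conditional variance is at most $2q\nu/k=1/(8\nu)$. So $f>3$ has probability at most $e^{-\nu}$ under the steered law.

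Each candidate is accepted with overall probability at most $1/3$. The density of the kept block is therefore at least
$$\min(1,f/3)\sum_{j<3\nu}(2/3)^j\ge(1-e^{-\nu})\min(f,3).$$
The total variation error is thus at most $2e^{-\nu}$ per block. Couple the at most $kN$ blocks in turn. □

### A.4. Proof of Lemma 3

Put $s=\varphi^2$ and $\delta=\varphi^5$. We use repeatedly that $\varphi/p$ and $p$ are small. Let $S$ be the set of locations visited by the $k$ rollouts.

If the tails branch has separation at least $\delta^3=\varphi^{15}$, the lemma follows. So assume that it does not. By (10), for rollouts with independent standard normal drivers and independent $\lambda,\beta\sim b$,
$$\Pr(d_S(\lambda,\beta)>\delta)\le C\delta.\tag{5}$$
We will show that the steered policy has separation at least $c\varphi^5$. By Lemma 2, its batch version then has separation at least $c\varphi^5-4\varphi^6$, which suffices.

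**Step 1: the reference experiment.** Draw $\alpha,\beta,\gamma,\lambda$ independently from $b$. Draw the field from $\gamma$ and run the steered policy without clipping. This realizes (3). The rollouts therefore have independent standard normal drivers, and they are independent of $(\beta,\gamma,\lambda,\theta,\chi)$.

Given the earlier drivers, the mean $a$ in (4) is a centered Gaussian with variance at most $1/k$. So clipping would alter this experiment with probability at most $2kNe^{-\nu}\le2\varphi^6$.

Let $\mathcal E$ be the event that $d_S(\lambda,\beta)$, $d_S(\lambda,\gamma)$ and $d_S(\gamma,\lambda)$ are all at most $\delta$. By (5), $\Pr(\mathcal E)\ge1-C\delta$.

**Step 2: choosing the scale.** From now on, use $\lambda$-coordinates. Let $E_i$ be the $\lambda$-frame of rollout $i$, and set
$$u_i=E_iw^i,\qquad U=\theta\sum_i\chi_iu_i,\qquad W_\kappa^2=\sum_i|\Delta_{\kappa,S}u_i|^2\quad(\kappa\in\{\beta,\gamma\}).$$
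Enlarging the projection from one rollout's locations to $S$ cannot decrease the norm in Lemma 6. By that lemma and (5), each $i$ satisfies $|\Delta_{\beta,S}u_i|\ge\varphi/2$ with probability at least $p/7$. Hence, with probability at least $p/14$, at least $kp/14$ indices do so. In that case,
$$W_\beta^2\ge kp\varphi^2/56\ge2ks^2.$$
The pair $(W_\beta,W_\gamma)$ is exchangeable, so
$$\Pr\big(W_\beta\ge\max(W_\gamma,\sqrt{2k}\,s)\big)\ge p/28.$$
On $\mathcal E$ we have $W_\beta^2\le\delta^2\sum_i|w^i|^2$, which exceeds $kN$ with probability at most $\delta^2$. Whenever $\sqrt{2k}\,s\le W_\beta\le\sqrt{kN}$, one of the $\nu+1$ possible values of $\theta$ puts $\theta W_\beta$ in $[s,2s]$. Since $\theta$ is independent of these quantities,
$$\Pr(W_\gamma\le W_\beta,\ s\le\theta W_\beta\le2s)\ge c\varphi.$$

Now condition on the parameters, $\theta$ and the rollouts, and average over the signs. The second moment of $|\Delta_{\kappa,S}U|$ is $\theta^2W_\kappa^2$, and its fourth moment is at most $3\theta^4W_\kappa^4$. By the Paley–Zygmund inequality, $|\Delta_{\beta,S}U|\ge\theta W_\beta/2$ with probability at least $3/16$. By Markov's inequality, $|\Delta_{\gamma,S}U|>4\theta W_\gamma$ with probability at most $1/16$. Therefore
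$$\Pr\big(|\Delta_{\beta,S}U|\ge s/2,\ |\Delta_{\gamma,S}U|\le8s\big)\ge c\varphi.\tag{6}$$

**Step 3: passing to the real field.** Let $R_i$ be the Cholesky factor of $I+E_i^\top\Delta_\gamma E_i$. In $\lambda$-coordinates, the centered component $g^i$ of (3) becomes a vector $y^i\sim\mathcal N(0,I+\Delta_\gamma)$, and $w^i=R_i^{-1}E_i^\top y^i$. Its conditional mean given the drivers is $(I+\Delta_\gamma)E_iR_i^{-\top}w^i$. So the field is
$$g=m_\gamma+(I+\Delta_\gamma)\widetilde U+\zeta,\qquad\widetilde U=\theta\sum_i\chi_iE_iR_i^{-\top}w^i,$$
where $\zeta$ is conditionally a centered Gaussian with covariance at most $I+\Delta_\gamma$. Consequently,
$$G_S(\lambda,\kappa)=m_{\kappa,S}+\Delta_{\kappa,S}\big(m_{\gamma,S}+\widetilde U+\Delta_{\gamma,S}\widetilde U+\zeta\big).$$

We have $U-\widetilde U=\theta\sum_i\chi_iE_iR_i^{-\top}(R_i^\top-I)w^i$. Averaging over the signs and applying Lemma 4 gives
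$$\mathbb E[|U-\widetilde U|^2;\mathcal E]\le2k\theta^2\delta^2\le\delta^2.$$
Also, $\mathbb E[|\Delta_{\kappa,S}\zeta|^2;\mathcal E]\le2\delta^2$. So, outside an event of probability $C\delta$, the event $\mathcal E$ holds, $|U-\widetilde U|\le1$, and $|\Delta_{\kappa,S}\zeta|\le\sqrt\delta$ for both values of $\kappa$. Then
$$|G_S(\lambda,\kappa)-\Delta_{\kappa,S}U|\le\delta|\Delta_{\gamma,S}U|+2\sqrt\delta.$$
Combine this with (6) and (11). With probability at least $c\varphi$, the event $\mathcal E$ holds and
$$|G_S(\lambda,\beta)|\ge s/3,\qquad|G_S(\gamma,\lambda)|\le2|G_S(\lambda,\gamma)|\le18s.$$
By Step 1, this remains true when clipping is restored.

**Step 4: changing the true parameter.** Let
$$F=\{d_S(\lambda,\beta)\le\delta,\ |G_S(\lambda,\beta)|\ge s/3\}.$$
Apply Lemma 5(d) to the steered policy and the ordered pair $(\gamma,\lambda)$, and average over the parameters. When the field is drawn from $\lambda$, the event $F$ has probability at least $c\varphi-Cs\ge c\varphi/2$.

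Now apply Lemma 5(c) to the pair $(\lambda,\beta)$ and average again. The seed, which contains $\alpha$ and $\gamma$, is independent of $(\lambda,\beta)$. So the steered policy has separation at least $c\varphi s^2=c\varphi^5$. □

### A.5. Proof of Theorem 2

Put $p=\min(p_0,\epsilon/8)$. Given collected data $\mathcal D$, let $b_{\mathcal D}$ be the posterior. Define a policy $\pi_{\mathcal D}$ with budget $N+1$ that chooses between two options with equal probability:

1. Run $\pi$ on the real field, reading from $\mathcal D$ any measurements already taken.
2. Draw $\alpha\sim b_{\mathcal D}$ and simulate $\pi$ under $\alpha$, conditionally on $\mathcal D$. Observe its locations and a random test location.

A *stage* runs the probing policy for $\pi_{\mathcal D}$ in the conditional model, and then updates $\mathcal D$. By Lemma 3 and (2), its conditional mutual information with $\lambda$ is at least
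$$\tfrac12\varphi^{32}\Pr(\operatorname{sep}(\pi_{\mathcal D})\ge p).$$
These informations sum to at most $H$.

Let $M=\lceil2(1+H)/(p\varphi^{32})\rceil$, and run a uniformly random number of stages from $\{0,\dots,M-1\}$. The resulting data satisfy $\Pr(\operatorname{sep}(\pi_{\mathcal D})\ge p)\le p$, so $\mathbb E\operatorname{sep}(\pi_{\mathcal D})\le2p$. Each option therefore has expected separation at most $4p$.

Finally, generate $\widehat T$ by the simulation in option 2, and observe $\widehat A$ in one batch. Take $r'=\lfloor r/M\rfloor$. This uses at most $r$ rounds and $CM^2\ell^3N^2/r+N\le\Gamma N^2/r$ observations.

**(a)** Given $(\lambda,\mathcal D)$, the real record $T$ follows the conditional model with parameter $\lambda$. The record $\widehat T$ follows it with an independent parameter $\alpha\sim b_{\mathcal D}$. Their expected distance is at most the expected separation of option 1, which is at most $4p$.

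**(b)** The values of $h_\lambda$ on sets of size $N$ lie in an interval of length $N\log(\sigma_o/\sigma_n)$. Apply (a) and (1).

**(c)** Draw a fresh $\gamma\sim b_{\mathcal D}$. Predict with its posterior mean, given $\mathcal D$ and the real measurements on $\widehat A$.

Let $\Psi(\sigma)$ be the expected loss of an $\mathcal N(0,\sigma^2)$ error, which is nondecreasing in $\sigma$. Let $\sigma_\lambda(x|A)$ denote the predictive standard deviation.

By the bound for option 2, replacing the true parameter by $\gamma$ changes the expected loss by at most $4p$. After this replacement, the expected loss is at most
$$\mathbb E\,\Psi(\sigma_\gamma(x|\widehat A))=\mathbb E\,\Psi(\sigma_\lambda(x|\widehat A))\le\mathbb E\,\Psi(\sigma_\lambda(x|A))+4p.$$
Given $(\lambda,T)$, the variable $Z_x$ is Gaussian, so its mean is an optimal prediction. The last expectation is therefore a lower bound for every predictor based on $T$. □

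### A.6. Proof of Theorem 3

The symbols $m$, $F$ and $y$ are local to this proof.

**Construction.** For (a), put
$$n=\lfloor N/6\rfloor,\quad m=\lceil3\log_2N\rceil,\quad\Lambda=\{\pm1\}^m,\quad\rho=mn^{-3/2}.$$
There are four kinds of locations:

- $n$ *blanks*;
- *nodes*, which are the sign strings of length less than $n$;
- *leaves* $(\omega,j,i)$, with $\omega\in\{\pm1\}^n$, $j\le m$ and $i\le n$, whose ancestors are the $n$ nodes $\omega_{<t}$;
- a *region* $\mathcal R_\beta$ of $N$ locations for each $\beta\in\Lambda$.

Take orthonormal vectors $f_x$, one for each location. Set $y_x^\lambda=f_x$, except at a leaf $x=(\omega,j,i)$, where
$$y_x^\lambda=\lambda_j\rho\sum_{t=1}^n\omega_tf_{\omega_{<t}}+\sqrt{1-\rho^2n}\,f_x.$$
These are unit vectors. By the lemma of Johnson & Lindenstrauss (1984), each family $\{y_x^\lambda\}_x$ can be replaced by unit vectors in dimension $O(N^8\log|\mathcal X|)$, changing inner products by at most $N^{-4}$.

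The feature vector of $x$ has one block for each $\beta\in\Lambda$. This block holds the replacement for $y_x^\beta$, multiplied by a large factor if $x\in\mathcal R_\beta$. Parameter $\lambda$ has length-scale $1$ on its own block and a very large length-scale on the others.

For unit vectors, $e\cdot\exp(-|y-y'|^2/2)=\exp\langle y,y'\rangle$. So, when the factor and then the length-scale are large enough, all variances equal $e+1$, and for $x\ne x'$,
$$K_\lambda(x,x')=\mathbb 1\{x,x'\notin\mathcal R_\lambda\}\exp\langle y_x^\lambda,y_{x'}^\lambda\rangle+O(N^{-4}).$$
The inner product is $\pm\rho$ between a leaf and an ancestor. It has size at most $\rho^2n$ between two leaves, and it is zero otherwise.

**Entropy of a design.** Let $|A|=N$. The matrix $K_\lambda[A]$ is a sum of three parts:

- a diagonal matrix, equal to $e+1$ on $\mathcal R_\lambda$ and to $e$ elsewhere;
- the all-ones matrix on $A\setminus\mathcal R_\lambda$;
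- an error with squared Frobenius norm $O(Nn\rho^2+N^2\rho^4n^2+N^{-6})=o(1)$.

The rank-one part changes the log-determinant by at most $\log(1+N)$. So, uniformly in $A$ and $\lambda$,
$$h_\lambda(A)=Nh_0+h_1|A\cap\mathcal R_\lambda|+o(N),\tag{7}$$
where $h_0=\frac12\log(2\pi e^2)$ and $h_1=\frac12\log(1+1/e)>0.156$.

**A linear model.** Let $\xi$ be standard normal and $F$ an independent standard Gaussian vector. Outside $\mathcal R_\lambda$, let $Z_x=\xi+\langle y_x^\lambda,F\rangle$ plus independent $\mathcal N(0,e-1)$ noise. Inside $\mathcal R_\lambda$, let the measurements be independent $\mathcal N(0,e+1)$.

This covariance is at least $I$. On any set of $L\le N^2$ locations, its squared Frobenius distance from $K_\lambda$ is
$$O(Ln\rho^4+L^2\rho^8n^4+L^2N^{-8})=O(m^4/N^3).$$
The KL divergence on such a set obeys the same bound. By Lemma 1 with $S=\emptyset$, the two models are within $o(1)$ in total variation under every policy with budget at most $N^2$. We may therefore analyze policies in the linear model.

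Write $F_x=\langle f_x,F\rangle$. A leaf measurement is $\xi+\lambda_j\rho Y_\omega$ plus independent $\mathcal N(0,e-\rho^2n)$ noise, where
$$Y_\omega=\sum_{t=1}^n\omega_tF_{\omega_{<t}}.$$

**A sequential policy.** Average the blanks to obtain $\hat\xi$, with error $\mathcal N(0,e/n)$. Then walk down the tree, setting $\omega_t=\operatorname{sign}(Z_{\omega_{<t}}-\hat\xi)$.

Given $\xi-\hat\xi$, the terms of $Y_\omega$ are independent and identically distributed, with variance at most $1$. Their mean tends in probability to $\sqrt{2/(\pi e)}>1/3$. So $Y_\omega\ge n/3$ with probability $1-o(1)$.

For each $j$, average $\lfloor n/m\rfloor$ leaves $(\omega,j,i)$ and subtract $\hat\xi$. The result is $\lambda_j\rho Y_\omega$ plus a centered Gaussian error of variance at most $9m/n$. The probability that some error reaches $\rho n/3$ in size is at most $2me^{-m/162}=o(1)$. So the signs identify $\lambda$ with probability $1-o(1)$.

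Spend the remaining budget, which is at least $N/2$, in the identified region. By (1) and (7),
$$V^*\ge Nh_0+h_1N/2-o(N).\tag{8}$$

**Policies with few rounds.** Define a null model $P_0$ by deleting $\lambda_j\rho Y_\omega$ from the leaves and treating $\mathcal R_\lambda$ like the other regions. It does not depend on $\lambda$. Given $\xi$ and the values of $F$ at the nodes, measurements are independent in both models. The chain rule gives
$$\mathrm{KL}(P_0^\pi\|P_\lambda^\pi)\le\mathbb E_0\Big[\rho^2\sum_{\text{observed leaves}}Y_\omega^2+C(1+\xi^2)|A\cap\mathcal R_\lambda|\Big].$$
Averaged over $\lambda$, the second term is $O(L/|\Lambda|)=o(1)$.

Call a node *exposed* in the first round in which it or a descendant is observed. Under $P_0$, the values of $F$ at the nodes exposed in a round are independent standard normals, given the past.

A *segment* is a downward path of nodes exposed in the same round, together with a choice of outgoing sign at its last node. The segments of a round are determined before that round is observed. There are at most $2Ln^2$ segments in total. Let $X$ be the signed sum of $F$ along a segment, divided by the square root of its length. Each $X$ is conditionally standard normal, so
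$$\mathbb E_0\max X^2\le4\log\mathbb E_0\Big(1+\sum e^{X^2/4}\Big)\le C\log N.$$

Exposure rounds are nondecreasing down the tree. Hence the path to an observed leaf splits into at most $r$ segments. By Cauchy–Schwarz, $Y_\omega^2\le rn\max X^2$. The average KL divergence is therefore at most
$$C\rho^2n\,rL\log N+o(1)\le C\,\frac{rL\log^3N}{N^2}+o(1).$$

For small enough $c$, Pinsker's inequality makes the average total variation distance from $P_0$ at most $0.05$, in the original model as well. Under $P_0$, the average of $|\widehat A\cap\mathcal R_\lambda|$ over $\lambda$ is at most $N/|\Lambda|$. So (7) yields
$$\mathbb E\,h_\lambda(\widehat A)\le Nh_0+0.05\,h_1N+o(N).$$
Compare this with (8). Since $0.45\,h_1>1/16$ and $H=O(\log N)$, part (a) follows. Its last sentence follows from (1).

For (b), omit the regions and take $m=1$ and $\rho=100n^{-3/2}$. The same sequential policy errs with probability less than $0.01$ for large $N$. The KL bound becomes $CrL\log N/N^2$. When $r=1$, the leaves are chosen independently of $F$, so $\mathbb E_0Y_\omega^2=n$ and the bound is $CL/N^2$. In either case, for small $c$, both hypotheses are within $0.05$ of $P_0$. Every test then errs with probability at least $0.45$. □

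## B. Proofs of Auxiliary Results

In $\lambda$-coordinates, write the law of $g$ under $\beta$ as $\mathcal N(m_\beta,I+\Delta_\beta)$. Put $m_{\beta,S}=\Pi_Sm_\beta$ and $\Delta_{\beta,S}=\Pi_S\Delta_\beta\Pi_S$, and define
$$d_S(\lambda,\beta)^2=|m_{\beta,S}|^2+\|\Delta_{\beta,S}\|_F^2,\qquad G_S(\lambda,\beta)=m_{\beta,S}+\Delta_{\beta,S}\,g.$$
The quantity $d_S$ is nondecreasing in $S$, and $G_S$ depends on the field only through $Z_S$.

Diagonalize the law of $\Pi_Sg$ under $\beta$, with means $m_j$ and variances $\psi_j$. The affinity $\mathrm{Aff}=\int\sqrt{dP_\lambda^S\,dP_\beta^S}$ satisfies
$$-\log\mathrm{Aff}=\sum_j\Big[\frac{m_j^2}{4(1+\psi_j)}+\frac12\log\frac{1+\psi_j}{2\sqrt{\psi_j}}\Big].\tag{9}$$
If some $\psi_j\notin[1/2,2]$, this sum is at least $c$. Otherwise it is at least $cd_S^2$. Hence
$$\mathrm{TV}(P_\lambda^S,P_\beta^S)\ge1-\mathrm{Aff}\ge c\min(1,d_S(\lambda,\beta)^2).\tag{10}$$
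Changing coordinates shows that $G_S(\beta,\lambda)$ equals $-(I+\Delta_{\beta,S})^{-3/2}G_S(\lambda,\beta)$, up to an isometry. Thus
$$d_S(\lambda,\beta)\le1/10\quad\Longrightarrow\quad|G_S(\beta,\lambda)|\le2|G_S(\lambda,\beta)|.\tag{11}$$

A *path* consists of independent standard normals $w_t$ and distinct locations $x_t$. Each $x_t$, and the decision to stop before it, is determined by $w_{<t}$ and an independent seed.

Fix $\lambda,\beta$ and a path with location set $A$ and $\lambda$-frame $E$. Let $R$ be the lower triangular Cholesky factor with $RR^\top=I+E^\top\Delta_\beta E$. Let $J$ be its diagonal part, and put $B=I-JR^{-1}$. Then $B$ is strictly lower triangular. Row $t$ of $R$ is determined before $w_t$ is drawn.

**Lemma 4.** *Let $\delta\le1/10$ and $\mathcal E=\{d_A(\lambda,\beta)\le\delta\}$. On $\mathcal E$, we have $\|R-I\|_F\le\delta$ and $\|B\|\le2\delta$. Moreover, $\mathbb E[|(R^\top-I)w|^2;\mathcal E]\le\delta^2$. Outside an event of probability $2\delta$, the event $\mathcal E$ implies*
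$$\big|Bw-(I-B)E^\top\Delta_\beta Ew\big|\le3\sqrt\delta.\tag{12}$$

*Proof.* Write $\Delta=E^\top\Delta_\beta E$. Since $R_{tt}-1\ge\log R_{tt}$, on $\mathcal E$ we have
$$\|R-I\|_F^2=\operatorname{tr}\Delta-2\sum_t(R_{tt}-1)\le\operatorname{tr}\Delta-\log\det(I+\Delta)\le\|\Delta\|_F^2\le\delta^2.$$
The bound on $B=(R-J)R^{-1}$ follows. The same calculation applies to every prefix of the path.

The vector $(R^\top-I)w$ is the sum over $t$ of $w_t$ times row $t$ of $R-I$, so it is a martingale. Stop it before the first step at which the prefix has $d>\delta$. This time is predictable, and the stopped martingale has second moment at most $\delta^2$. On $\mathcal E$, no stopping occurs. The same argument applies to $(J-I)w$.

By Markov's inequality, each of these two vectors exceeds $\sqrt\delta$ in norm on $\mathcal E$ with probability at most $\delta$. Finally, $R^{-1}\Delta=R^\top-R^{-1}$ gives
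$$Bw-(I-B)\Delta w=-J(R^\top-I)w-(J-I)w.\qquad\square$$

Now run any policy on the real field. Under $\lambda$, its $\lambda$-innovations $w$ form a path. Its $\beta$-innovations are $w^\beta=R^{-1}(w-E^\top m_\beta)$. Under $\beta$, the conditional law of $w_t$ is $\mathcal N(a_t,R_{tt}^2)$, where
$$a=w-Jw^\beta=Bw+(I-B)E^\top m_\beta.\tag{13}$$
For $0<\eta\le1/2$, let $\tau_\beta$ be the first $t$ at which the predictable sum
$$D_t=\sum_{j\le t}\big[a_j^2+(R_{jj}-1)^2\big]$$
exceeds $\eta^2$. Set $\tau_\beta=\infty$ if there is no such $t$. Parts (a) and (b) below follow the standard Hellinger process argument (Jacod & Shiryaev, 2003).

**Lemma 5.** *Write $\mathrm{TV}=\mathrm{TV}(P_\lambda^\pi,P_\beta^\pi)$, $d_A=d_A(\lambda,\beta)$ and $G_A=G_A(\lambda,\beta)$. Let $10\sqrt\delta\le s\le1/4$.*

*(a) The laws of the record stopped just before observation $\tau_\beta$ are within total variation $C\eta$. Also, $\mathbb E_\lambda\sum_{t<\tau_\beta}(w_t-w_t^\beta)^2\le C\eta^2$.*

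*(b) $\mathrm{TV}-C\eta\le P_\lambda(\tau_\beta<\infty)\le C\,\mathrm{TV}/\eta^2$.*

*(c) $P_\lambda(d_A\le\delta,\ |G_A|\ge s)\le C\,\mathrm{TV}/s^2+2\delta$.*

*(d) For every event $F$ of the seed and record, $P_\beta(F)\ge P_\lambda(F,\ d_A\le\delta,\ |G_A|\le s)-Cs$.*

*Proof.* (a) Before $\tau_\beta$, we have $R_{tt}\in[1/2,3/2]$. Both the conditional KL divergence and the conditional mean of $(w_t-w_t^\beta)^2$ are then at most $C(D_t-D_{t-1})$. Sum over $t<\tau_\beta$ and apply Pinsker's inequality.

(b) The first inequality follows from (a), since the stopped record is complete when $\tau_\beta=\infty$.

For the second, let $\mathcal L_t$ be the likelihood ratio of $\beta$ to $\lambda$ after $t$ observations. Telescoping and the one-dimensional case of (10) give
$$\mathrm{TV}\ge1-\mathbb E_\lambda\sqrt{\mathcal L_{\rm end}}\ge c\,\mathbb E_\lambda\sum_t\sqrt{\mathcal L_{t-1}}\,\min(1,D_t-D_{t-1}).$$
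The event $F_0=\{\min_t\mathcal L_t<1/4\}$ satisfies $P_\beta(F_0)\le P_\lambda(F_0)/4$, so $P_\lambda(F_0)\le4\,\mathrm{TV}/3$. Outside $F_0$, the last sum is at least $\eta^2/2$ whenever $\tau_\beta<\infty$. The claim follows.

(c), (d) Suppose that $d_A\le\delta$. By (12) and (13), outside an event of probability $2\delta$,
$$0.8|G_A|-3\sqrt\delta\le\sqrt{D_{\rm end}}\le1.2|G_A|+3\sqrt\delta+\delta.$$
For (c), apply (b) with $\eta=s/3$. For (d), take $\eta=2s$ and apply (a) to $F\cap\{\tau_\beta=\infty\}$, which is an event of the seed and the stopped record. □

**Lemma 6.** *Use the parameters of Section 3.2, with $\delta=\varphi^5$, and suppose that $\operatorname{sep}(\pi)\ge p$. Draw $\alpha,\beta,\lambda$ independently from $b$. Take an $\alpha$-rollout with independent standard normal drivers $w$, location set $A$ and $\lambda$-frame $E$. Then*
$$\Pr\big(d_A(\lambda,\beta)>\delta\ \text{ or }\ |\Delta_{\beta,A}Ew|\ge\varphi/2\big)\ge p/6.$$

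*Proof.* First run $\pi$ on a field drawn from $\lambda$. Define $\tau_\alpha$ and $\tau_\beta$ relative to $\lambda$, with $\eta=\varphi$. By Lemma 5(b), $\Pr(\tau_\beta<\infty)\ge p/2$. Since $\alpha$ and $\beta$ are exchangeable,
$$\Pr(\tau_\beta<\infty,\ \tau_\beta\le\tau_\alpha)\ge p/4.$$
Let $F$ be this event, with the further requirement that $\sum_{t<\tau_\beta}(w_t^\lambda-w_t^\alpha)^2\le1$. By Lemma 5(a), $\Pr(F)\ge p/4-C\varphi^2$.

Both stopping times are predictable. So, for fixed parameters, $F$ is determined by the seed and the record stopped before observation $\tau_\alpha$. By Lemma 5(a) again, $F$ has probability at least $p/5$ when the field is drawn from $\alpha$. The record is then an $\alpha$-rollout with drivers $w=w^\alpha$.

Suppose that $F$ holds and $d_A(\lambda,\beta)\le\delta$. The first $\tau_\beta$ coordinates of
$$a=Bw^\lambda+(I-B)E^\top m_\beta$$
have norm at least $\varphi-\delta$. Since $B$ is strictly lower triangular, they involve only $w_t^\lambda$ with $t<\tau_\beta$. Replacing $w^\lambda$ by $w$ changes them by at most $2\delta$ in norm. Hence $|Bw|\ge\varphi-5\delta$.

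Apply (12) to the rollout. Outside an event of probability $2\delta$,
$$|\Delta_{\beta,A}Ew|\ge(\varphi-5\delta-3\sqrt\delta)/1.2\ge\varphi/2.$$
Since $p/5-2\delta\ge p/6$, the lemma follows. □
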